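# Partial Bridging of Herd Effects to New Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that completed trials bound a vaccine's efficacy at each level of a biomarker, and that the biomarker has been sampled in a new population. Luedtke and Gilbert (2017) turn this information into a curve that lower bounds the efficacy a trial in that population would find. We ask what the same information guarantees if the population is actually vaccinated, so that prevented infections prevent further infections, and it is not known who infects whom. Given a bound on how concentrated transmission is, we find the sharp lower bound on overall efficacy over all transmission networks. It is an explicit product formula that uses the whole curve, rather than its value at the true unvaccinated risk. For large epidemics with equal contact rates and unknown reciprocal mixing, we give a second sharp formula. It shows that the worst case can exceed both random and fully assortative mixing by an unbounded factor. We give estimators of both bounds and lower confidence bounds that converge at the root-$n$ rate.

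## 1 Introduction

An individually randomized trial measures the protection that a vaccine gives its recipient. A decision to introduce the vaccine also depends on its overall efficacy, the proportion of all infections that a vaccination program would prevent (Halloran and Struchiner, 1991). Overall efficacy includes herd effects, and so depends on contact patterns that the trial does not observe.

Luedtke and Gilbert (2017) bridge the first of these quantities to a new population. They place the unknown unvaccinated risk on the biomarker strata where the vaccine works least well, subject to pointwise bounds and a marginal risk $\mu$. The result is a curve of lower bounds $\mu\mapsto\phi_\mu$. Recent work on immunobridging also targets individual-level protection (Zhao et al., 2026). The direct effect is often used as a lower bound on the overall effect, and Jia et al. (2025) examine when this is justified. Such a bound gives the vaccine no credit for herd effects.

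Unknown mixing has been studied in epidemic theory. In a two-group model with an imperfect vaccine, Hiraoka et al. (2022) found numerically that epidemic size can peak at an intermediate level of assortativity. Bizzotto et al. (2026) bound the final size of a multitype epidemic from the row or column sums of its next-generation matrix. They obtain sharp bounds for unrestricted matrices and, under reciprocal contacts, for two types.

We determine how much herd protection a bridging analysis can guarantee. The worst case must now decide both who is at risk and who infects whom. Our main result solves this joint problem for finite populations and arbitrary networks. Its extremal forest is related to the breadth-first "greedy" trees that maximize various invariants for a given degree sequence (Bıyıkoğlu and Leydold, 2008; Andriantiana et al., 2013).

Our second result treats reciprocal mixing among arbitrarily many types in an epidemic that depletes susceptibles. Its solution pools the least protected strata, as in the ironing of Myerson (1981). The pooled part has the water-filling form of Theorem 3.5 in Bizzotto et al. (2026). The proof uses a convex multiplier in the manner of Dworczak and Martini (2019).

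**Organization of article.** Section 2 states the assumptions and the two sharp bounds. Section 3 expands the first bound as a functional of the partial bridging curve. Section 4 treats estimation, Section 5 gives two examples, and Section 6 discusses limitations. Regularity conditions are in Appendix A and proofs are in Appendix B.

## 2 Problem setup

### 2.1 Notation and bridging assumptions

We write $Pg$ for the integral of $g$ under $P$, and $\wedge,\vee$ for minimum and maximum. The biomarker $W$ takes values in a Euclidean space and has law $P_\star$ in the new population. The trials supply a lower bound $\mathrm{VE}_-(w)\in[0,1]$ on efficacy against infection. The program vaccinates a person with biomarker $w$ with known probability $p(w)$. Put
$$r(w)\triangleq 1-p(w)\mathrm{VE}_-(w).$$

The population consists of persons $i=1,\dots,N$, where $N$ is fixed or random with $0<\mathbb EN<\infty$. The *per capita number* of persons with a given property is their expected number divided by $\mathbb EN$. The per capita number with biomarker in a set $B$ is $P_\star(B)$.

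Let $Y_i^0$ and $Y_i^1$ indicate infection without and with the program. Let $\mu>0$ and $\mu^1$ be the corresponding per capita numbers of infections. The overall efficacy is
$$\mathrm{OE}\triangleq1-\mu^1/\mu.$$
We call person $i$ a *case* if $Y_i^0=1$. The conditional unvaccinated risk $f$ is defined by requiring that the per capita number of cases with biomarker in $B$ be $\int_Bf\,dP_\star$.

The cases are arranged in a random rooted forest, in which the parent of a case is someone without whom it would not have occurred. The *chain* of a case is the sequence of biomarkers on the path from its root to itself. We make four assumptions.

**B1)** There are indicators $U_i$ of being left unprotected by the program. Given $N$, the biomarkers, the cases and the forest, they are independent, and $U_i=1$ with probability at most $r(W_i)$.

**B2)** $\lambda\le f\le\upsilon$, for specified functions $0\le\lambda\le\upsilon\le1$.

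**B3)** $Y_i^1\le U_iY_i^0$ for all $i$, and $Y_i^1\le Y_j^1$ whenever $j$ is the parent of $i$.

**B4)** For every measurable set $E$ of chains, if the cases with chain in $E$ have per capita number $x$, then their children and all the roots together have per capita number at most $G(x)$.

Here $G:[0,\mu]\to[0,\mu]$ is a specified continuous, concave, nondecreasing function with $\iota\triangleq G(0)>0$ and $G(\mu)=\mu$.

Conditions B1 and B2 are the bridging assumptions of Luedtke and Gilbert for a vaccine with all-or-none action (Smith et al., 1984). Condition B3 places no restriction on the contact network. Indeed, let infection spread from externally infected persons along any directed graph, and let the program delete the protected vertices. Make a case a root if it is externally infected or is contacted by two or more cases. Otherwise, let its parent be the one case that contacts it. Then B3 holds.

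Condition B4 has two useful special cases.

- If roots have per capita number at most $\iota$, and a case has on average at most $b$ children given its chain, take $G(x)=\mu\wedge(\iota+bx)$.
- If the distribution of the number of children is known, let $G(x)$ be the per capita number of roots plus children of the most prolific mass $x$ of cases. This is an affine transform of the superspreading curve of Lloyd-Smith et al. (2005). Condition B4 then holds however infectiousness depends on the biomarker.

### 2.2 Partial bridging formula

The worst-case unvaccinated risk of Luedtke and Gilbert is $f^0=\lambda+(\upsilon-\lambda)\beta^0$. Here $\beta^0$ equals one on $\{r>c_0\}$, zero on $\{r<c_0\}$, and a constant in $[0,1]$ on $\{r=c_0\}$. That constant and $c_0\in[0,1]$ are chosen so that $P_\star f^0=\mu$. When $p\equiv1$, their bound is $\phi_\mu\triangleq1-P_\star(f^0r)/\mu$, and we use this notation for every $p$.

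Rank the cases under $f^0$ from least to most protected by setting
$$q(t)\triangleq\inf\{y\ge0:P_\star(f^0\mathbb 1_{\{r>y\}})\le t\},\qquad L(t)\triangleq\int_0^tq,\qquad0<t<\mu,$$
with one-sided limits at the endpoints. Then $L(\mu)=\mu(1-\phi_\mu)$. If $\lambda\equiv0$, then $L(t)=t(1-\phi_t)$ for every $0<t\le\mu$, so $L$ is the partial bridging curve on the risk scale.

Let $\tau(t)\triangleq\min\{x:G(x)\ge t\}$. Superscripts on $\tau$ and $G$ denote iteration. Define
$$\Pi(L)\triangleq\int_0^\mu\ \prod_{k\ge0:\ \tau^k(t)>0}q\big(\tau^k(t)\big)\,dt,\qquad\psi_1\triangleq1-\frac{\Pi(L)}{\mu}.\tag{1}$$
The product has finitely many factors for each $t<\mu$.

**Theorem 1.** *Under B1–B4, $\mathrm{OE}\ge\psi_1$. Conversely, for any $P_\star,r,\lambda,\upsilon,\mu,G$ as above with $P_\star\lambda\le\mu\le P_\star\upsilon$, there are populations of arbitrarily large expected size that satisfy B1–B4 and have $f=f^0$ and $\mathrm{OE}=\psi_1$.*

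In the worst case, the least protected cases are the roots, and the case of rank $t$ is infected by the case of rank $\tau(t)$. If $G$ comes from a distribution of the number of children, the extremal population has exactly that distribution.

When $\iota=\mu$, we recover $\psi_1=\phi_\mu$. When $\iota<\mu$ and $0<r<1$, we have $\psi_1>\phi_\mu$.

**Remark 1.** Although only one value of $\mu$ is true, all of $L$ is needed. Take $G(x)=\mu\wedge(\iota+bx)$ and let $b\to\infty$. Then $\Pi(L)\to q(0)L(\mu)+\{1-q(0)\}L(\iota)$. If $q(0)<1$, these limits determine $L$ as $\iota$ varies. □

The left end of the curve decides whether rare introductions guarantee near elimination.

**Corollary 2.** *Let $\lambda\equiv0$ and $G(x)=\mu\wedge(\iota+bx)$, with $\mu$ and $b>1$ fixed. Then $\psi_1\to1$ as $\iota\downarrow0$ if and only if $\int_0^\mu\phi_t\,dt/t=\infty$.*

### 2.3 Partial bridging formula for large epidemics

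In a large epidemic many cases are exposed more than once. The forest described after B4 counts these as roots, so Theorem 1 gives them no herd protection. We now account for repeated exposure in the standard multitype final size model.

Persons have types in a probability space with law $P$. The type determines $W$, which has law $P_\star$, and may include unmeasured traits. Everyone has the same contact rate, the basic reproduction number is $R>0$, and the external cumulative hazard is $\alpha>0$. Mixing is described by an unknown Markov kernel $K$ that is reciprocal, meaning that $P(d\omega)K(\omega,d\omega')$ is symmetric. The risk under the program is the unique solution $z$, with values in $[0,1]$, of
$$z=r\{1-\exp(-\alpha-RKz)\}.\tag{2}$$

For $y\ge0$, let $a(y)$ be the nonnegative root of $a=y\{1-\exp(-\alpha-Ra)\}$, and put $\ell(y)\triangleq y-a(y)$. Without vaccination, the risk is the constant $\mu=a(1)$ for every $K$. Thus even complete knowledge of the unvaccinated risk says nothing about $K$, whereas $\mathrm{OE}=1-Pz/\mu$ depends on it.

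Define
$$g(y)\triangleq Ry-\log y,\qquad D(\theta)\triangleq P_\star g(r\vee\theta)-g(\theta).$$
If $P_\star(r>1/R)>0$, then $D$ has a unique zero $\theta^0$ in $(0,1/R)$. Otherwise, set $\theta^0=1/R$. Let
$$\psi_2\triangleq1-\frac{P_\star\{r-\ell(r\wedge\theta^0)\}}{\mu}.\tag{3}$$

**Theorem 3.** *For every reciprocal $K$, $\mathrm{OE}\ge\psi_2$. Equality holds for an explicit reciprocal kernel on the biomarker space. Fully assortative mixing, in which $K$ is the identity, attains the bound if and only if $r$ takes at most one value on $\{r>\theta^0\}$, up to a null set.*

If $r(W)$ has no atoms, assortative mixing is therefore the worst case exactly when $Rr\le1$ almost surely, that is, when no stratum can sustain transmission alone. Otherwise, the strata with $r\le\theta^0$ remain isolated. The others exchange contacts until each ends the epidemic with the same susceptible fraction $\ell(\theta^0)$. The threshold $\theta^0$ does not depend on $\alpha$.

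## 3 First-order expansion of lower bound

Formula (1) involves the slope of $L$, which is typically harder to estimate than $L$ itself. We now show that $\Pi$ is nevertheless Lipschitz and differentiable in the supremum norm of $L$.

Let $\mathcal L$ be the set of continuous concave functions on $[0,\mu]$ that vanish at zero and have slopes in $[0,1]$. Formula (1), with $q=L'$, defines $\Pi$ on $\mathcal L$. Using right derivatives, put
$$J_L(x)\triangleq\Bigg\{\prod_{k\ge1:\ \tau^k(x)>0}q\big(\tau^k(x)\big)\Bigg\}\sum_{k\ge0}(G^k)'(x)\prod_{j=1}^kq\big(G^j(x)\big).$$
In the extremal forest, the first factor is the probability that all ancestors of the case of rank $x$ are unprotected. The sum is the expected number of infections in its subtree if it is infected.

**Theorem 4.** *Suppose that $G'(0)<\infty$, and let $C_G\triangleq1+G'(0)\mu/\iota$. For each $L\in\mathcal L$, there is a measure $M_L$ on $(0,\mu]$, of mass at most $C_G$, with $M_L(x,\mu]=J_L(x)$ for almost every $x$. Moreover:*

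*(i) $\Pi(\widetilde L)-\Pi(L)\le C_G\sup_t\{\widetilde L(t)-L(t)\}$ for all $\widetilde L\in\mathcal L$.*

*(ii) If $L_j\in\mathcal L$, $\epsilon_j\downarrow0$ and $(L_j-L)/\epsilon_j\to\Delta$ uniformly, then $\{\Pi(L_j)-\Pi(L)\}/\epsilon_j\to\int\Delta\,dM_L$.*

**Remark 2.** By (i), any simultaneous upper confidence band $\overline L\in\mathcal L$ for $L$ gives a lower confidence bound $1-\Pi(\overline L)/\mu$ for OE at the same level. It falls short of $\psi_1$ by at most $C_G\|\overline L-L\|_\infty/\mu$. This also applies to discrete biomarkers. □

## 4 Estimation

### 4.1 Arbitrary networks

We use the data structure of Luedtke and Gilbert. Trial $s=1,\dots,S$ provides $n_s$ independent copies of $(W,A,Y)\sim P_s$, with known randomization probabilities $\pi_s(A\mid W)$. The new population provides $n_\star$ independent copies of $W$, and the samples are independent. Let $Q_s$ be the empirical law of sample $s\in\mathcal S\triangleq\{\star,1,\dots,S\}$, and let $n\triangleq\min_sn_s$.

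Let $m(w)$ be the vector of regressions $m_{s,j}(w)\triangleq\mathbb E_s[Y\mid A=j,W=w]$. Let $d_s$ be the density of $P_\star$ with respect to the law of $W$ in trial $s$. We take $r,\lambda,\upsilon$ to be known functions of $(w,m(w))$, which includes the weighted risk ratios and linear risk bounds used by Luedtke and Gilbert. The quantities $\mu$ and $G$ are specified by the analyst.

**4.1.1 Estimator.** For $\mathbf c=(c,c')$ with $0\le c\le c'\le1$, let
$$F_{\mathbf c}\triangleq(c'-c)(\mu-\lambda)+\mathbb 1_{\{r>c\}}\lambda(r-c)+\mathbb 1_{\{r>c'\}}(\upsilon-\lambda)(r-c'),$$
and put $H(\mathbf c)\triangleq P_\star F_{\mathbf c}$. Appendix B.4 shows that
$$L(t)=\min_{\mathbf c}\{ct+H(\mathbf c)\}.\tag{4}$$
This is a two-threshold version of the formula of Rockafellar and Uryasev (2000), which Kallus (2023) used for debiased estimation of tail averages of treatment effects. Define
$$\xi_\star^{\mathbf c}\triangleq F_{\mathbf c}(W,m(W)),\qquad\xi_s^{\mathbf c}\triangleq d_s(W)\,\frac{\partial F_{\mathbf c}}{\partial m_{s,A}}(W,m(W))\,\frac{Y-m_{s,A}(W)}{\pi_s(A\mid W)},\tag{5}$$
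where the indicators are held fixed in the differentiation. The estimator uses cross-fitting (Chernozhukov et al., 2018).

1. Split each sample into two equal halves. Estimate $m$ and each $d_s$ from the first halves, and use these estimates to evaluate (5) on the second halves. Repeat with the roles exchanged. Call the results $\widehat\xi_s^{\mathbf c}$.
2. Let $\widehat H(\mathbf c)\triangleq\sum_{s\in\mathcal S}Q_s\widehat\xi_s^{\mathbf c}$ and $\check L(t)\triangleq\inf_{\mathbf c}\{ct+\widehat H(\mathbf c)\}$. Choose a piecewise constant $\widehat{\mathbf c}(t)$ that attains this infimum to within $1/n$.
3. Let $\widehat L\triangleq\check L-\check L(0)$, which belongs to $\mathcal L$, and let $\widehat\psi_1\triangleq1-\Pi(\widehat L)/\mu$.

**4.1.2 Asymptotic linearity.** Put $\mathbf c(t)\triangleq(q(t),q(t)\vee c_0)$. Conditions C1–C3 are stated in Appendix A.

**Theorem 5.** *If $G'(0)<\infty$ and C1–C3 hold, then*
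$$\widehat\psi_1-\psi_1=\sum_{s\in\mathcal S}(Q_s-P_s)\nabla_s+o_P(n^{-1/2}),\qquad\nabla_s\triangleq-\frac1\mu\int\xi_s^{\mathbf c(t)}\,dM_L(t).\tag{6}$$
*The sample variance $\widehat\sigma_s^2$ of $\mu^{-1}\int\widehat\xi_s^{\,\widehat{\mathbf c}(t)}dM_{\widehat L}(t)$ is consistent for $\sigma_s^2\triangleq\operatorname{Var}_s\nabla_s$.*

When $\lambda\equiv0$, the influence function in (6) is a nonnegative combination of those for the points $\phi_t$, $t\le\mu$, of the partial bridging curve.

**4.1.3 Constructing a lower confidence bound.** The functions $\nabla_s$ are bounded, so the Lindeberg theorem applies whenever $n\sum_s\sigma_s^2/n_s$ stays away from zero. Then
$$\widehat\psi_1-1.645\Big(\sum_{s\in\mathcal S}\widehat\sigma_s^2/n_s\Big)^{1/2}$$
is an asymptotic 95% lower confidence bound for $\psi_1$, and hence for OE.

### 4.2 Large epidemics

Here $R$ and $\alpha$ are specified by the analyst. For $0<\theta\le1/R$, define
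$$\chi_\theta(y)\triangleq y-\ell(y\wedge\theta)+\frac{\ell(\theta)}{1-R\ell(\theta)}\{g(y\vee\theta)-g(\theta)\}.$$
Run Step 1 with $\chi_{\widehat\theta}(r)$ in place of $F_{\mathbf c}$. The threshold $\widehat\theta$ is computed from the empirical law of the estimated $r(W)$ in the half of sample $\star$ used for fitting. Let $\widehat\psi_2\triangleq1-\mu^{-1}\sum_sQ_s\widehat\xi_s$.

**Theorem 6.** *Suppose that C2 and C3 hold and $P_\star(r>1/R)>0$. Then $\widehat\psi_2-\psi_2$ has the expansion in (6) with $\nabla_s=-\xi_s/\mu$, where $\xi_s$ is (5) applied to $\chi_{\theta^0}(r)$. The sample variance of $\widehat\xi_s/\mu$ is consistent for $\operatorname{Var}_s\nabla_s$.*

Condition C1 is not needed, so this result allows flat parts in the efficacy curve.

## 5 Examples

**A reversal of rankings.** Let $p\equiv1$, $\lambda\equiv0$, $\upsilon\equiv0.1$, $\mu=0.04$ and $G(x)=0.04\wedge(0.01+2x)$. Suppose that efficacy is 40% in one fifth of the population and 80% in the rest. Then $q=0.6$ on $(0,0.02)$ and $q=0.2$ on $(0.02,0.04)$. On the four quarters of $(0,\mu)$, the integrand of (1) equals $0.6$, $0.36$, $0.12$ and $0.072$. The table compares this vaccine with two of constant efficacy.

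| Conditional efficacy | Marginal bound $\phi_\mu$ | Overall bound $\psi_1$ |
|---|---|---|
| 40% or 80% | 60% | 71.2% |
| Constant 60% | 60% | 80.4% |
| Constant 55% | 55% | 76.3% |

The first vaccine has a better marginal guarantee than the third, but a worse overall guarantee.

**Standard mixing scenarios can miss the worst case.** In (2), fix $R>1$ and let $\alpha\downarrow0$. Then $\ell(y)\to y$ for $y\le1/R$, so the worst-case risk tends to $P_\star(r-\theta^0)_+$. Let a small fraction $\epsilon$ of the population have $r=1$ and the rest have $r=1/R$. Random and fully assortative mixing both give risk $O(\epsilon)$. However, $D(\theta^0)=0$ reads
$$g(\theta^0)-g(1/R)=\epsilon\{g(1)-g(1/R)\}.$$
Since $g$ has a nondegenerate minimum at $1/R$, the worst-case risk is of exact order $\sqrt\epsilon$.

## 6 Discussion

The data used for partial bridging, together with a summary of transmission, give sharp and estimable guarantees on the overall effect of a program. The summary need not say which biomarker strata are in contact. Like $\mu$, it can be varied over a plausible range.

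Both bounds assume all-or-none protection against infection and no harm in any stratum. They also assume that, given the biomarker, lack of protection does not cluster in the network. Any trait that causes such clustering, including through vaccine uptake, must be included in $W$. The two bounds are sharp over different classes of populations. In particular, we have not obtained a closed form that combines repeated exposure with unequal contact rates.

# Appendix

## A Regularity conditions for Theorems 5 and 6

**C1)** $P_\star\lambda<\mu<P_\star\upsilon$ and $\upsilon>\lambda$. Either $\lambda$ is identically zero as a function of $(w,m)$, or $\lambda>0$. Under $P_\star$, $r(W)$ has a bounded density and its support is an interval.

**C2)** The functions $m$ and $\widehat m$ take values in a convex subset of $[0,1]^{2S}$ on which $r\in[0,1]$. On this set, $r,\lambda,\upsilon$ and their first two derivatives in $m$ are bounded uniformly in $w$. Each $d_s$ exists, and $d_s$, $\widehat d_s$ and $1/\pi_s$ are bounded by a constant.

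**C3)** $\|\widehat m-m\|_\infty$ and each $\|\widehat d_s-d_s\|_{2,P_s}$ are $o_P(n^{-1/4})$.

## B Proofs

### B.1 Arbitrary networks (Theorem 1 and Corollary 2)

Put $t_k\triangleq G^k(0)$. Concavity gives $\mu-G(x)\le(1-\iota/\mu)(\mu-x)$, so
$$\mu-t_k\le\mu(1-\iota/\mu)^k.\tag{A.1}$$
Also, $\tau(t)\le x$ if and only if $t\le G(x)$. Hence $\tau^k(t)>0$ if and only if $t>t_k$. On $[\iota,\mu]$, the map $\tau$ is the inverse of the restriction of $G$ to $[0,\tau(\mu)]$.

Let $u^*$ be the integrand in (1). Then $u^*=qv^*$, where $v^*=1$ on $(0,\iota]$ and $v^*=u^*\circ\tau$ on $(\iota,\mu)$.

*Proof of the lower bound.* Let $\nu(E)$ be the per capita number of cases with chain in $E$, so that $\nu$ has mass $\mu$. On a chain $(w_0,\dots,w_k)$, define
$$\rho\triangleq r(w_k),\qquad v\triangleq\prod_{j<k}r(w_j),\qquad u\triangleq\rho v.$$
By B3, a person is infected under the program only if that person is a case and everyone on the path from its root to it is unprotected. Thus B1 gives $\mu^1\le\nu u$.

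For $h\ge0$, let $h^\downarrow$ be its decreasing rearrangement, characterized by $h^\downarrow(t)>y\iff\nu(h>y)>t$. We need three facts.

First, $\rho^\downarrow\le q$. Indeed, B2 gives $(f^0-f)(\mathbb 1_{\{r>y\}}-\mathbb 1_{\{c_0>y\}})\ge0$, and $P_\star(f^0-f)=0$. Therefore
$$\nu(\rho>y)=P_\star(f\mathbb 1_{\{r>y\}})\le P_\star(f^0\mathbb 1_{\{r>y\}}).$$

Second,
$$v^\downarrow(t)\le u^\downarrow(\tau(t)),\qquad\iota<t<\mu.\tag{A.2}$$
To see this, let $0\le y<v^\downarrow(t)$. Then $y<1$, so the cases with $v>y$ are the roots and the children of cases with $u>y$. By B4,
$$G(\tau(t))=t<\nu(v>y)\le G(\nu(u>y)).$$
Hence $\nu(u>y)>\tau(t)$, that is, $u^\downarrow(\tau(t))>y$.

Third, we have the Hardy–Littlewood inequality
$$\int_0^tu^\downarrow\le\int_0^t\rho^\downarrow v^\downarrow.\tag{A.3}$$
The left side is the supremum of $\nu(\gamma\rho v)$ over functions $0\le\gamma\le1$ with $\nu\gamma=t$. Each such integral is at most $\iint\min\{t,\nu(\rho>y),\nu(v>y')\}\,dy\,dy'$, which equals the right side.

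We also use Hardy's lemma: if $h_1,h_2\ge0$ and $\int_0^xh_1\le\int_0^xh_2$ for all $x\le t$, then $\int_0^th_1\omega\le\int_0^th_2\omega$ for every nonincreasing $\omega\ge0$. It follows by integrating over the level sets of $\omega$.

We claim that $\int_0^tu^\downarrow\le\int_0^tu^*$ for all $t\le t_k$. This is trivial for $k=0$. Suppose it holds for $k$, and let $t\le t_{k+1}$, so that $\tau(t)\le t_k$. By (A.2), a change of variables, and Hardy's lemma with $\omega=G'$,
$$\int_0^tv^\downarrow\le t\wedge\iota+\int_0^{\tau(t)}u^\downarrow G'\le t\wedge\iota+\int_0^{\tau(t)}u^*G'=\int_0^tv^*.$$
By (A.3), the first fact, and Hardy's lemma with $\omega=q$,
$$\int_0^tu^\downarrow\le\int_0^tqv^\downarrow\le\int_0^tqv^*=\int_0^tu^*.$$
This proves the claim. Letting $k\to\infty$ and using (A.1) gives $\mu^1\le\nu u\le\Pi(L)$. ∎

*Proof of attainment.* Start with one root, labeled uniformly on $(0,\iota)$. A case labeled $x$ independently has $\lfloor G'(x)\rfloor$ or $\lceil G'(x)\rceil$ children, with mean $G'(x)$. Each child is labeled $G(x)$.

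The map $G$ sends the measure $G'(x)\,dx$ to Lebesgue measure on $(\iota,\mu)$. By induction, the labels in generation $k$ have intensity $dt/\iota$ on $(t_k,t_{k+1})$. The whole tree therefore has label intensity $dt/\iota$ on $(0,\mu)$ and expected size $\mu/\iota$.

Given the labeled tree, draw the biomarkers independently. For label $t$, use the conditional law of $W$ given $r(W)=q(t)$ under the probability measure $f^0P_\star/\mu$. Under that measure, $r(W)$ has the law of $q(T)$ with $T$ uniform on $(0,\mu)$. The biomarkers of the cases thus have intensity $f^0P_\star/\iota$. Add noncases whose biomarkers form an independent Poisson process of intensity $(1-f^0)P_\star/\iota$. Then $\mathbb EN=1/\iota$, the biomarker law is $P_\star$, and $f=f^0$.

For a set $E$ of chains, let $\gamma(x)$ be the probability that a case labeled $x$ has chain in $E$. These cases have per capita number $\int\gamma$. Their children and the roots have per capita number
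$$\iota+\int\gamma G'\le G\Big(\int\gamma\Big),$$
because $G'$ is nonincreasing and $0\le\gamma\le1$. Thus B4 holds.

Finally, let the $U_i$ be conditionally independent Bernoulli variables with means $r(W_i)$. For a case, let $Y_i^1$ be the product of $U_j$ over the case and its ancestors, and let $Y_i^1=0$ otherwise. Conditions B1 and B3 hold. The ancestors of a case labeled $t$ carry the positive labels among $\tau(t),\tau^2(t),\dots$, so $\mu^1=\int_0^\mu u^*=\Pi(L)$. A union of independent copies has the same per capita quantities and arbitrarily large expected size. ∎

*Proof of Corollary 2.* Here $\tau(t)=(t-\iota)_+/b$, so $\tau^k(t)\uparrow t/b^k$ as $\iota\downarrow0$. For all but countably many $t$, the integrand $u^*(t)$ decreases to $\prod_{k\ge0}q(t/b^k)$.

The result is trivial if $q\equiv0$. Otherwise, at each $t$ with $q(t)>0$, this product vanishes if and only if $\sum_k\{1-q(t/b^k)\}=\infty$. By monotonicity, this is equivalent to $\int_0^\mu\{1-q(x)\}\,dx/x=\infty$, a condition that does not depend on $t$. Finally, $\phi_x=x^{-1}\int_0^x(1-q)$ lies between $\{1-q(x/2)\}/2$ and $1-q(x)$. ∎

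### B.2 Large epidemics (Theorem 3)

*Preliminaries.* Monotone iteration from zero gives a solution of (2). Given two solutions, put $h_j=\alpha+RKz_j\in[\alpha,\alpha+R]$ and $\gamma=\inf h_1/h_2$. If $\gamma<1$, concavity gives $z_1\ge\gamma z_2$. Then $h_1\ge\gamma h_2+(1-\gamma)\alpha$, which contradicts the definition of $\gamma$. By symmetry, the solution is unique.

For $y>0$, the map defining $a(y)$ is concave and positive at zero. Its slope $R\ell(y)$ at the fixed point is therefore less than one. By the implicit function theorem, $a$ is smooth and strictly increasing. Since $\ell(y)=y\exp\{-\alpha-Ra(y)\}$,
$$g(\ell(y))=g(y)+\alpha.\tag{A.4}$$
As $g$ decreases on $(0,1/R]$, it follows that $\ell$ increases on $[0,1/R]$.

The function $D$ is locally Lipschitz, with $D'(\theta)=-g'(\theta)P_\star(r>\theta)$ almost everywhere. If $P_\star(r>1/R)>0$, then $D$ is strictly increasing on $(0,1/R]$, with $D(0+)=-\infty$ and $D(1/R)>0$. So $\theta^0$ is well defined. In either case, $D(\theta^0)=0$.

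*Lower bound.* Write $\theta=\theta^0$, and for $y\ge0$ define
$$\zeta(y)\triangleq y-\ell(y\wedge\theta),\qquad\eta(y)\triangleq a(y\wedge\theta)+\frac1R\log\frac{y\vee\theta}{\theta},\qquad\kappa(y)\triangleq\frac{R\ell(y\wedge\theta)}{1-R\ell(y\wedge\theta)}.$$
Both $\zeta$ and $\eta$ are continuous increasing bijections of $[0,\infty)$. Direct substitution gives
$$y\exp\{-\alpha-R\eta(y)\}=\ell(y\wedge\theta),\qquad\zeta(y)-\eta(y)=\frac{g(y\vee\theta)-g(\theta)}R.\tag{A.5}$$

Define $\Psi$ by $\Psi(0)=0$ and $\Psi'(\eta(y))=\kappa(y)$. It is convex because $\kappa$ is nondecreasing. We also have $\Psi'(\zeta(y))=\kappa(y)$. Indeed, $\zeta(y)=\eta(y)$ for $y\le\theta$, and for $y>\theta$ both exceed $a(\theta)$, beyond which $\Psi'$ is constant.

Let $T(v)=1-\exp(-\alpha-Rv)$ and $V(y,v)=yT(v)+\Psi(yT(v))-\Psi(v)$. Then
$$\partial_vV(y,v)=\{1+\Psi'(yT(v))\}\,Ry\exp(-\alpha-Rv)-\Psi'(v).$$
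This is strictly increasing in $y$, and by (A.5) it vanishes at $v=\eta(y)$. At $v=\eta(y')$, it therefore has the sign of $y-y'$. Hence $\eta(y)$ is the unique maximizer of $V(y,\cdot)$ on $[0,\infty)$, and the maximum is
$$\zeta(y)+\kappa(\theta)\{\zeta(y)-\eta(y)\}=\chi_\theta(y).$$

Reciprocity implies $PK=P$, so Jensen's inequality gives $P\Psi(Kz)\le P\Psi(z)$. Since $z=rT(Kz)$,
$$Pz\le PV(r,Kz)\le P_\star\chi_\theta(r)=P_\star\zeta(r),$$
where the last equality uses $D(\theta)=0$. This proves $\mathrm{OE}\ge\psi_2$.

Equality forces $Kz=\eta(r)$ and $z=\zeta(r)$ almost surely. Conversely, by (A.5), $\zeta(r)$ solves (2) whenever $K\zeta(r)=\eta(r)$. The identity kernel is therefore extremal exactly when $g(r)=g(\theta)$ almost surely on $\{r>\theta\}$. Since $g$ is strictly convex and $D(\theta)=0$, this holds exactly when $r$ takes at most one value there.

*Attainment.* Suppose that the identity is not extremal. Then $\theta<1/R$, and there is a unique $y_1>1/R$ with $g(y_1)=g(\theta)$. Write $\zeta_w=\zeta(r(w))$, $\eta_w=\eta(r(w))$ and $\delta_w=\zeta_w-\eta_w$.

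The function $\delta$ is positive on $B_+=\{r>y_1\}$, negative on $B_-=\{\theta<r<y_1\}$, and zero elsewhere. Its mean is zero, so $|\delta|$ has the same integral $I>0$ over $B_+$ and $B_-$. When one of $w,w'$ lies in each set, let
$$K_0(w,w')\triangleq\frac{|\delta_w\delta_{w'}|}{I\,|\zeta_w-\zeta_{w'}|},$$
and otherwise let $K_0=0$. For $w\in B_+$ and $w'\in B_-$,
$$\zeta_{w'}<\eta_{w'}<\eta_w<\zeta_w.$$
Both $|\delta_w|$ and $|\delta_{w'}|$ are thus less than $\zeta_w-\zeta_{w'}$. It follows that $\int K_0(w,w')\,dP_\star(w')\le1$ for every $w$.

Let $K(w,\cdot)$ have density $K_0(w,\cdot)$ with respect to $P_\star$, with the remaining mass placed at $w$. This Markov kernel is reciprocal, and $(K\zeta)_w=\zeta_w-\delta_w=\eta_w$. It therefore attains the bound. ∎

### B.3 First-order expansion (Theorem 4)

If $\iota=\mu$, then $\Pi(L)=L(\mu)$ and the result is immediate. Otherwise, each $G^k$ is concave and nondecreasing, so
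$$(G^{k+1})'(x)\le G'(0)\,(G^k)'(\iota)\le G'(0)\,\frac{t_{k+1}-t_k}{\iota}.$$
Summing gives $J_L\le\sum_k(G^k)'\le C_G$. Every factor in $J_L$ is nonnegative and nonincreasing in $x$, where an absent ancestor contributes the factor one. Hence $J_L$ is nonincreasing and $M_L$ exists.

Let $L_\epsilon=L+\epsilon(\widetilde L-L)$, with slope $q_\epsilon$. We may differentiate (1) in $\epsilon$ under the integral, since the number of factors has integral $\sum_k(\mu-t_k)<\infty$ by (A.1). The term from the $k$th factor is
$$\int_{t_k}^\mu(\widetilde q-q)(\tau^k(t))\prod_{j\ne k:\ \tau^j(t)>0}q_\epsilon(\tau^j(t))\,dt.$$
Substituting $t=G^k(x)$ and summing over $k$ gives $\int(\widetilde q-q)J_{L_\epsilon}$.

Put $\overline J=\int_0^1J_{L_\epsilon}\,d\epsilon$. This function is nonincreasing and bounded by $C_G$, so it defines a measure $\overline M$ as before. By Fubini's theorem,
$$\Pi(\widetilde L)-\Pi(L)=\int_0^\mu(\widetilde q-q)\overline J=\int(\widetilde L-L)\,d\overline M.\tag{A.6}$$
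This proves (i).

Now let $\widetilde L\to L$ uniformly. By concavity, $\widetilde q\to q$ at every interior continuity point of $q$. The maps $\tau^k$ and $G^k$ are injective where they contribute to $J_L$. Dominated convergence therefore shows that $\overline J$ and $J_{\widetilde L}$ tend to $J_L$ almost everywhere.

If $\Delta$ is continuously differentiable with $\Delta(0)=0$, then $\int\Delta\,d\overline M=\int\Delta'\overline J$. Consequently,
$$\int\Delta\,d\overline M\to\int\Delta\,dM_L,\qquad\int\Delta\,dM_{\widetilde L}\to\int\Delta\,dM_L.\tag{A.7}$$
The masses are bounded by $C_G$. So (A.7) extends to all continuous $\Delta$ vanishing at zero, uniformly over compact sets of such functions. Together with (A.6), this proves (ii). ∎

### B.4 Asymptotic linearity (Theorems 5 and 6)

*Proof of (4).* With $h=(r\vee c)-c'$, we have $F_{\mathbf c}=(c'-c)\mu+\lambda h+(\upsilon-\lambda)h_+$. Since $P_\star f^0=\mu$,
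$$H(\mathbf c)=\int_0^\mu(q-c)_++P_\star\{(\upsilon-\lambda)(h_+-\beta^0h)\}.$$
The last term is nonnegative and vanishes at $c'=c\vee c_0$. The function $ct+\int_0^\mu(q-c)_+$ has minimum $L(t)$, attained at $c=q(t)$. ∎

*Proof of Theorem 5.* We first identify the minimizers in (4). Under C1, $c_0$ is interior to the support of $r(W)$, so the last term above vanishes only at $c'=c\vee c_0$. Also, $q$ is continuous. Thus $\mathbf c(t)$ is continuous, and it is the unique minimizer for $0<t<\mu$.

At $t=0$, the minimizers have $c'=c\ge q(0)$, and every $\xi_s^{\mathbf c}$ vanishes almost surely. At $t=\mu$, they have $c\le q(\mu)$ and $c'=c_0$. In that case either $\lambda\equiv0$ or $r>c$ almost surely, so their functions $\xi_s^{\mathbf c}$ differ only by constants. Hence
$$Z_n(\mathbf c)\triangleq\sum_{s\in\mathcal S}(Q_s-P_s)\xi_s^{\mathbf c}$$
takes the same value at all minimizers for a given $t$, and $Z_n(\mathbf c(0))=0$.

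Next we show that
$$\sup_{\mathbf c}|\widehat H(\mathbf c)-H(\mathbf c)-Z_n(\mathbf c)|=o_P(n^{-1/2}).\tag{A.8}$$
Condition on the halves used for fitting, and let $\varepsilon$ be the largest error in C3. Let $\overline F_{\mathbf c}$ be $F_{\mathbf c}$ evaluated at the true $m$ but with the estimated indicators. Taylor's theorem and the Cauchy–Schwarz inequality give, uniformly in $\mathbf c$,
$$\sum_{s\in\mathcal S}P_s\widehat\xi_s^{\mathbf c}=P_\star\overline F_{\mathbf c}+O(\varepsilon^2).$$
The true and estimated indicators at $c$ differ only where $|r-c|=O(\varepsilon)$. This set has probability $O(\varepsilon)$ by C1, and on it the indicator multiplies a term of size $O(\varepsilon)$. The same holds at $c'$. Thus $P_\star\overline F_{\mathbf c}=H(\mathbf c)+O(\varepsilon^2)$. The same bound on this set, together with C2, shows that $\sup_{\mathbf c}\|\widehat\xi_s^{\mathbf c}-\xi_s^{\mathbf c}\|_{2,P_s}=o_P(1)$.

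Each of $\xi_s^{\mathbf c}$ and $\widehat\xi_s^{\mathbf c}$ is a sum of a fixed number of terms. Each term is the product of a bounded scalar, a fixed bounded function, and an indicator from a nested family. These classes and their differences therefore have polynomial bracketing numbers, uniformly in the fit.

We use Lemma 19.36 of van der Vaart (1998). For a class bounded by $B$, with $L^2$ norms below $\delta$ and bracketing entropy integral $\mathcal I(\delta)$, it bounds the expected supremum of the empirical process based on $k$ observations by a constant times
$$\mathcal I(\delta)\{1+B\,\mathcal I(\delta)/(\delta^2\sqrt k)\}.$$
Apply this to $\widehat\xi_s^{\mathbf c}-\xi_s^{\mathbf c}$, letting $n\to\infty$ and then $\delta\to0$. Averaging over the two splits gives (A.8). Since $\mathbf c\mapsto\xi_s^{\mathbf c}$ is continuous in $L^2(P_s)$, the same inequality shows that $\sqrt nZ_n$ is uniformly bounded in probability and asymptotically equicontinuous.

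Evaluating the estimated objective at $\mathbf c(t)$ and $\widehat{\mathbf c}(t)$ gives, uniformly in $t$,
$$Z_n(\widehat{\mathbf c}(t))-o_P(n^{-1/2})\le\check L(t)-L(t)\le Z_n(\mathbf c(t))+o_P(n^{-1/2}).$$
By compactness, $(t,\widehat{\mathbf c}(t))$ is uniformly within $o_P(1)$ of a pair consisting of some $t'$ and a minimizer of (4) at $t'$. At that minimizer, $Z_n$ equals $Z_n(\mathbf c(t'))$. Equicontinuity, the continuity of $\mathbf c(\cdot)$, and $Z_n(\mathbf c(0))=0$ now give
$$\sup_t|\widehat L(t)-L(t)-Z_n(\mathbf c(t))|=o_P(n^{-1/2}).$$
In particular, $\sqrt n(\widehat L-L)$ is tight among the continuous functions vanishing at zero. Equations (A.6) and (A.7) then give (6).

For the variance, the bracketing bounds show that the sample covariances of the functions $\widehat\xi_s^{\mathbf c}$ converge uniformly to the covariances of the functions $\xi_s^{\mathbf c}$. By the compactness argument above, the sample covariance at $\widehat{\mathbf c}(t),\widehat{\mathbf c}(t')$ converges uniformly in probability to
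$$\operatorname{Cov}_s\big(\xi_s^{\mathbf c(t)},\xi_s^{\mathbf c(t')}\big).$$
This function is continuous and vanishes when $tt'=0$. It is therefore a uniform limit of finite sums of products of continuous functions vanishing at zero. Integrating against $M_{\widehat L}\otimes M_{\widehat L}$ and using (A.7) proves consistency. ∎

*Proof of Theorem 6.* On a compact neighborhood of $\theta^0$ in $(0,1/R)$, the estimate of $D$ has uniform error $O(\varepsilon)+O_P(n^{-1/2})$. Both $D$ and its estimate are nondecreasing, and $D'$ is bounded away from zero there. Hence $\widehat\theta-\theta^0=o_P(n^{-1/4})$.

Differentiating (A.4) gives $\ell'=-g'\ell/(1-R\ell)$. It follows that
$$\chi_\theta'(y)=\frac{1-\ell(y\wedge\theta)/y}{1-R\ell(y\wedge\theta)},\qquad\frac d{d\theta}P_\star\chi_\theta(r)=D(\theta)\,\frac d{d\theta}\frac{\ell(\theta)}{1-R\ell(\theta)}.$$
By the second identity and $D(\theta^0)=0$,
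$$P_\star\chi_{\widehat\theta}(r)-P_\star\chi_{\theta^0}(r)=O(|\widehat\theta-\theta^0|^2)=o_P(n^{-1/2}).$$

By the first identity, $\chi_\theta'(y)$ is jointly Lipschitz for $y\in[0,1]$ and $\theta$ near $\theta^0$. Here we use that $\ell(y)/y=\exp\{-\alpha-Ra(y)\}$ is smooth at zero. Conditionally on the fit, the Taylor expansion used above therefore gives
$$\sum_{s\in\mathcal S}P_s\widehat\xi_s=P_\star\chi_{\widehat\theta}(r)+O(\varepsilon^2),\qquad\|\widehat\xi_s-\xi_s\|_{2,P_s}=o_P(1).$$
Chebyshev's inequality, applied on each evaluation half, yields the expansion. Boundedness and the same $L^2$ convergence give consistency of the sample variances. ∎
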